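# Reinforcement Learning in Slowly Switching Markov Decision Processes: The Exact Price of a Hidden Mode

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a switching non-stationary Markov decision process (SNS-MDP), a hidden Markov chain selects which of finitely many MDPs is active. We determine how much long-run reward the best history-dependent agent loses by not seeing this chain, as the switching rate $\varepsilon$ tends to zero. For every family of distinct communicating MDPs, the answer is governed by a shortest-path length $\kappa\in\{1,2,\dots,\infty\}$. The price is $\Theta(\varepsilon^{\kappa/(\kappa+1)})$ if $\kappa$ is finite and $O(\varepsilon\log(1/\varepsilon))$ otherwise. Every exponent $\frac12,\frac23,\frac34,\dots$ occurs. For irreducible MDPs and finite $\kappa$ we also find the exact leading constant. One agent attains these guarantees without knowing the MDPs, their number or the switching law. For band selection over multi-level Markov channels, the price has order $\varepsilon^{2/3}$.

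## 1 Introduction

Most guarantees in reinforcement learning (RL) concern an environment whose law is fixed. Communication networks and markets instead move between regimes that the agent cannot see. Amiri and Magnússon [1] model this by an SNS-MDP, in which an exogenous hidden Markov chain, the *mode*, determines the transitions and rewards. They argue that the mode cannot be inferred in general, and study algorithms that ignore it.

This leaves a basic question open: how well can an agent do when the mode is hidden? Some switches show up while the agent acts optimally. Others can be found only by paying for suboptimal actions. Probing every $n$ steps against switches of rate $\varepsilon$ costs about $1/n+\varepsilon n$ per step, which suggests the familiar rate $\sqrt\varepsilon$.

We show that this rate is the first in an infinite sequence. Before a neglected action becomes strictly better, it may pass through modes in which it ties with the best one. In those modes it can be watched for free. The agent therefore need only probe often enough to catch the environment somewhere along the way. Such ties arise naturally when several channels share the same quality levels.

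Our contributions are the following.

1. We define the *silent depth* $\kappa$ of an SNS-MDP and prove that it determines the exponent of the price of the hidden mode (Theorem 1). The lower bound covers all history-dependent agents, even those that know the model.
2. For finite $\kappa$ and irreducible modes, we identify the leading constant as the value of an inspection problem (Theorem 2).
3. For $\kappa=\infty$, we give a condition under which the order $\varepsilon\log(1/\varepsilon)$ is exact, and exhibit infinitely many smaller orders (Propositions 1 and 2).
4. We show that a single model-free agent attains the upper bounds of Theorems 1 and 2 (Theorem 3).
5. We derive an $\varepsilon^{2/3}$ law for wireless band selection, with a closed-form constant for noiseless rewards (Corollary 1).

All proofs are in the supplementary sections after the references.

## 2 Related Work

MDPs with hidden modes go back at least to [2]. Work on regime-switching bandits [3,4] measures regret against a policy that knows the model but not the mode. We study the loss that remains for the best such policy.

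A second line allows $\Upsilon$ arbitrary changes in $n$ steps and obtains regret of order $\sqrt{\Upsilon n}$ up to logarithms [5,6]. This corresponds to a loss of about $\sqrt\varepsilon$ per step. The lower bound of Garivier and Moulines [5] hides an improvement between two probes, and ours builds on that idea. Combining change detection with forced exploration is also standard; see [7].

Our analysis uses several classical ideas. Models that agree on all optimal actions but have a higher value are the confusing alternatives of adaptive control [8,9]. Logarithmic detection delays are due to Lorden [10]. The trade-off between inspections and undetected failures is studied in reliability theory [11], including failures preceded by a detectable defect [12].

The closest results are those of Min and Russo [13] and of Khasminskii and Zeitouni [14]. The former bound the same per-step loss in bandits through an entropy rate. With one state, this gives $O(\sqrt{\varepsilon\log(1/\varepsilon)})$ in our setting. The latter obtain sharp $\varepsilon\log(1/\varepsilon)$ asymptotics for filtering a slow chain without control. We are not aware of an earlier classification of the exponent for individual instances, or of a general exact constant in the polynomial regimes, even for bandits.

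## 3 Notation

We write $\Lambda=\log(1/\varepsilon)$ and $z^+=\max(z,0)$. All bounds concern sufficiently small $\varepsilon$. The positive constants $c,C$ may change from line to line. They depend only on the MDPs and on the rate matrix $L$ introduced below. The set of state-action pairs is $\mathcal X=\mathcal S\times\mathcal A$, with elements $x=(s,a)$.

## 4 Markov Decision Processes

The state set $\mathcal S$, the action set $\mathcal A$ and the reward set $\mathcal R\subset[0,1]$ are finite. An MDP $e$ specifies a joint law $p_e(\cdot\mid x)$ for the reward and the next state, which together form the *observation*. Let $r_e(x)$ be the mean reward, and let $P_ew(x)$ be the mean of a function $w$ at the next state. The MDP is *communicating* if uniformly random actions make the state chain irreducible.

A *flow* of $e$ is a probability vector $d$ on $\mathcal X$ with $\sum_xd(x)(w(s)-P_ew(x))=0$ for all $w$. The optimal average reward of a communicating MDP is $g_e=\max_d\sum_xd(x)r_e(x)$, where $d$ ranges over flows [15].

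Every solvable linear program has a strictly complementary pair of optimal solutions [16]. Hence there is a function $h_e$ such that

$$\Delta_e(x):=g_e+h_e(s)-r_e(x)-P_eh_e(x)\ge0,\tag{1}$$

and $\mathcal O_e=\{x:\Delta_e(x)=0\}$ is exactly the support of an optimal flow.

As the support of a stationary law, $\mathcal O_e$ splits into *optimal classes* $\mathcal K$ with disjoint state sets. *Uniform play on $\mathcal K$* chooses uniformly among the actions that $\mathcal K$ allows at the current state. It gives a closed irreducible chain on the states of $\mathcal K$.

## 5 Switching Non-Stationary Markov Decision Processes

**Definition 1.** Let $(p_e)_{e\in\mathcal E}$ be a finite family of at least two MDPs. Let $L$ be an irreducible rate matrix on $\mathcal E$ with stationary law $\pi$. In the SNS-MDP with switching rate $\varepsilon$, the mode $E_t$ is an exogenous Markov chain with transition matrix $I+\varepsilon L$. Given the entire mode path and the history up to $X_t=(S_t,A_t)$, the observation $(R_t,S_{t+1})$ has law $p_{E_t}(\cdot\mid X_t)$.

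A *switch* occurs at time $t$ if $E_t\ne E_{t-1}$. A *policy* may randomize and use all past states, actions and rewards, but not the modes.

**Assumption 1.** The MDPs $p_e$ are communicating and pairwise distinct.

This assumption is in force throughout. The next one is the irreducibility condition of [1], and is used only where stated.

**Assumption 2.** In each mode, every deterministic stationary policy induces an irreducible chain.

Under Assumption 2, $\mathcal O_e$ is a single class that meets every state.

For any fixed initial law, define the *price of the hidden mode* by

$$\rho(\varepsilon)=\bar g-\sup_{\text{policies}}\liminf_{n\to\infty}\frac1n\,\mathbb E\sum_{t<n}R_t,\qquad \bar g=\sum_e\pi_eg_e.$$

An agent that sees the mode has optimal average reward $\bar g+O(\varepsilon)$, as shown in Section 11.1. Up to $O(\varepsilon)$, then, $\rho$ is the value of seeing the mode.

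### 5.1 Limits of the Averaged Model

Theorem 1 of [1] identifies the value of an SNS process with that of its $\pi$-averaged model. Its proof treats $S_1$ and $E_1$ as independent, and the identity can fail for persistent modes.

For example, take $\mathcal S=\mathcal E=\{0,1\}$ with symmetric switching probability $\varepsilon$. Let $S_{t+1}=E_t$ with probability $3/4$, and let the reward be $\mathbf 1\{S_t=E_t\}$. The averaged model earns $1/2$ per step. The true mean reward is $3/4-\varepsilon/2$ at every $t\ge1$. We therefore use the model of [1] but none of its theorems.

### 5.2 Silent Switches

Let $\mathcal K$ be an optimal class of $e$. A mode $f$ is *silent* for $(e,\mathcal K)$ if $p_f(\cdot\mid x)=p_e(\cdot\mid x)$ for all $x\in\mathcal K$. In that case the stationary law $d$ of uniform play on $\mathcal K$ is also a flow of $f$, so

$$g_f-g_e=\sum_{x\in\mathcal K}d(x)\Delta_f(x)\ge0.\tag{2}$$

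In particular, $g_f=g_e$ implies $\Delta_f=0$ on $\mathcal K$.

**Definition 2.** An *improving path* of length $k$ for $(e,\mathcal K)$ is a sequence $e=e_0,e_1,\dots,e_k$ of modes silent for $(e,\mathcal K)$, with $L(e_{i-1},e_i)>0$ for all $i$ and $g_{e_k}>g_e$. Let $\kappa(e,\mathcal K)$ be the least such length, or $\infty$ if there is no such path. The *silent depth* is

$$\kappa=\min_e\ \max_{\mathcal K}\ \kappa(e,\mathcal K).$$

For each $e$ we fix a maximizing class $\mathcal K_e$ and write $\mathcal N_e$ for its set of silent modes. The depth can be computed by linear programming and breadth-first search.

## 6 Optimal Rates in SNS-MDPs

Our first result shows that the silent depth alone determines the exponent.

**Theorem 1.** *If $\kappa<\infty$, then $\rho(\varepsilon)=\Theta(\varepsilon^{\kappa/(\kappa+1)})$. If $\kappa=\infty$, then $|\rho(\varepsilon)|=O(\varepsilon\log(1/\varepsilon))$. Every finite depth occurs, already with one state and deterministic rewards.*

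The proof is in Section 12. The rate comes from the following balance. In $n$ steps without a probe, an improving path is completed with probability about $(\varepsilon n)^\kappa$. The loss per step is thus about $1/n+(\varepsilon n)^\kappa$. The theorem says that no policy improves on the best choice of $n$, and that noise adds no logarithmic factor.

When $\kappa=\infty$, detection delays can dominate.

**Proposition 1.** *Suppose that two modes satisfy $L(e,f)>0$ and $p_f(\cdot\mid x)\ll p_e(\cdot\mid x)$ for all $x\in\mathcal O_e$, and that no optimal flow of $f$ is supported in $\mathcal O_e$. Then $\rho(\varepsilon)\ge c\,\varepsilon\log(1/\varepsilon)$.*

Under Assumption 2, the last condition says that $e$ and $f$ have no common optimal stationary policy. Without the hypotheses of Proposition 1, a second infinite sequence of rates appears.

**Proposition 2.** *For every integer $k\ge1$ there is an SNS-MDP with one state, two actions and $\rho(\varepsilon)=\Theta(\varepsilon\log^{1/(k+1)}(1/\varepsilon))$.*

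Both propositions are proved in Section 14.

## 7 Optimal Constants in SNS-MDPs

Let $\kappa<\infty$. If time is measured in units of $\varepsilon^{-\kappa/(\kappa+1)}$ steps, the control problem turns into an inspection problem that no longer involves $\varepsilon$.

Fix a mode $e$ and a horizon $T$. A *scenario* $\omega$ consists of an improving path $e_0,\dots,e_\kappa$ for $(e,\mathcal K_e)$ and jump times $0<\theta_1<\dots<\theta_\kappa<T$. We view it as the right-continuous function that starts at $e$ and jumps to $e_i$ at $\theta_i$. The measure $\nu_e$ on scenarios assigns to each path the density $\prod_iL(e_{i-1},e_i)\,d\theta_1\cdots d\theta_\kappa$. It is zero if $\kappa(e,\mathcal K_e)>\kappa$.

**Definition 3.** A *plan with $N$ slots* chooses times $0\le\tau_1\le\dots\le\tau_N\le T$ and pairs $x_i\notin\mathcal O_e$. The choice $(\tau_i,x_i)$ is a function of the earlier outcomes. If $\tau_i=T$, slot $i$ is unused. Otherwise it is an inspection, whose outcome under $\omega$ is a fresh sample from $p_{\omega(\tau_i)}(\cdot\mid x_i)$. The cost of a plan $\phi$ is

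$$\operatorname{cost}_e(\phi)=\mathbb E_e\sum_{i:\tau_i<T}\Delta_e(x_i)+\int(g_{e_\kappa}-g_e)\,\mathbb E_\omega(\tau_N-\theta_\kappa)^+\,\nu_e(d\omega),\tag{3}$$

where $\mathbb E_e$ refers to the constant mode $e$.

The first term pays for inspections when nothing has changed. The second pays for an unnoticed improvement until the last slot is spent, which acts as an alarm.

Let $V_e(T,N)$ be the infimum of (3). Truncating a plan shows that it is nondecreasing in $N$. Set $V_e(T)=\sup_NV_e(T,N)$. The empty plan gives $V_e(T)\le CT^{\kappa+1}$.

**Theorem 2.** *Let Assumption 2 hold and let $\kappa<\infty$. Then*

$$\lim_{\varepsilon\to0}\frac{\rho(\varepsilon)}{\varepsilon^{\kappa/(\kappa+1)}}=C^\star:=\lim_{T\to\infty}\frac1T\sum_e\pi_eV_e(T)\in(0,\infty).$$

*Moreover, $0\le C^\star-T^{-1}\sum_e\pi_eV_e(T)\le C(\log T)/T$ for every $T\ge2$.*

The proof is in Section 13. To first order, only the shortest improving paths matter, and each starting mode can be treated separately.

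## 8 Model-Free Learning in SNS-MDPs

The upper bounds do not require knowledge of the model. For a finite-horizon policy $\mu$, let $v(\mu)$ be its expected average reward, minimized over the initial state and mode. Set $\bar\rho(\varepsilon)=\bar g-\sup_\mu v(\mu)$. Repeating $\mu$ shows that $\rho\le\bar\rho$.

**Theorem 3.** *The upper bounds in Theorems 1 and 2 hold for $\bar\rho$. There is one policy, depending only on $\mathcal S,\mathcal A,\mathcal R$, such that in every SNS-MDP*

$$\liminf_{n\to\infty}\frac1n\sum_{t<n}R_t\ge\bar g-\bar\rho(\varepsilon)\qquad\text{almost surely}.$$

The proof is in Section 15. It uses the known idea of enumerating policies and discarding those that underperform; see [17]. The result concerns the long run and gives no finite-time learning rate.

## 9 Application to Wireless Communication

A transmitter selects one of $B\ge2$ bands at each step. Each band has a hidden quality level in $\{1,\dots,M\}$, where $M\ge3$. The four channel conditions of [1] correspond to $M=4$.

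Under $L$, the bands follow independent copies of an irreducible birth-death chain. Let $\lambda_l$ be its upward rates, $\xi_l$ its stationary probabilities, and $F_l=\xi_1+\dots+\xi_l$. There is one observable state. The reward law depends only on the level $l$ of the selected band, and its mean $v_l$ is strictly increasing in $l$.

**Corollary 1.** *In this model $\rho(\varepsilon)\sim C^\star\varepsilon^{2/3}$. If the rewards are noiseless, then*

$$C^\star=\frac{3B}2\sum_{l=2}^{M-1}\xi_{l-1}\big(F_l^{B-1}-F_{l-1}^{B-1}\big)(v_l-v_{l-1})^{2/3}\left(\frac{\lambda_{l-1}\lambda_l(v_{l+1}-v_l)}3\right)^{1/3}.$$

The proof is in Section 16. In the noiseless case, it is optimal to first order to use all the best bands and to probe periodically those exactly one level below.

## 10 Conclusion

Under slow switching, the price of a hidden mode is set by the length of the shortest silent route to a better mode. We obtained the exponent for all families of distinct communicating MDPs, and the exact constant for irreducible families of finite depth. Two questions remain open: the constant without Assumption 2, and the complete list of orders below $\varepsilon\log(1/\varepsilon)$.

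## 11 Auxiliary Results

The *loss* at step $t$ is $\Delta_{E_t}(X_t)\in[0,C]$. Since the mode is exogenous, we may condition on its path, and we do so repeatedly. On a finite horizon, we extend the path by keeping its last value.

For finite $\kappa$, put

$$u=\varepsilon^{-\kappa/(\kappa+1)},\qquad\text{so that}\qquad(\varepsilon u)^\kappa=1/u.$$

### 11.1 Accounting for the Loss

**Lemma 1.** *Fix $n$ and numbers $b_e$.*

*(a) If every policy has expected $n$-step loss at least $b_e$ from every initial pair $(s,e)$, then $\rho\ge n^{-1}\sum_e\pi_eb_e-C\varepsilon$.*

*(b) If some policy has expected $n$-step loss at most $b_e$ from every $(s,e)$, then $\bar\rho\le n^{-1}\sum_e\pi_eb_e+C\varepsilon$.*

*Proof.* By (1), $g_{E_t}-R_t-\Delta_{E_t}(X_t)$ has the same mean as $h_{E_t}(S_{t+1})-h_{E_t}(S_t)$. These terms telescope between switches. Hence, for every $H$,

$$\Big|\mathbb E\sum_{t<H}\big(g_{E_t}-R_t-\Delta_{E_t}(X_t)\big)\Big|\le C(1+\varepsilon H).\tag{4}$$

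Cut time into windows of length $n$. Given the full past, including the modes, the continuation of a policy is a policy started from the current state and mode. The law of that mode converges to $\pi$. This proves (a). For (b), concatenate more and more copies of the given policy. ∎

Inequality (4) also holds for an agent that sees the mode. After each switch, such an agent can play uniformly until it reaches an optimal class, at expected loss at most $C$. Its optimal reward is therefore $\bar g+O(\varepsilon)$.

**Lemma 2.** *Let $f$ be silent for $(e,\mathcal K)$, and condition on a mode path equal to $f$ from step $j$ on. Let $\sigma$ be a bounded stopping time before which at most $N$ steps use pairs outside $\mathcal K$. Then*

$$\Big|\mathbb E\sum_{j\le t<\sigma}\Delta_f(X_t)-(g_f-g_e)\,\mathbb E(\sigma-j)^+\Big|\le C(N+1).$$

*Proof.* Put $w=h_f-h_e$. Subtracting (1) for the two modes gives

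$$\Delta_f(x)=g_f-g_e+w(s)-P_fw(x)\qquad(x\in\mathcal K).$$

Outside $\mathcal K$, the two sides differ by at most $C$. The event $\{t<\sigma\}$ is determined by the history up to $X_t$. We may thus replace $P_fw(X_t)$ by $w(S_{t+1})$ inside the expectation, and the $w$-terms telescope. ∎

### 11.2 Tests

For a stretch of observations, let $\ell_e$ be the product of their probabilities under $p_e$. Let $0<\delta\le1/2$. The stretch *certifies $e$ at level $\delta$* if $\ell_e>0$, if $\ell_f\le\delta\ell_e$ for all $f\ne e$, and if the current state is a state of $\mathcal K_e$.

**Lemma 3.** *Let the mode be constantly $e$.*

*(a) Play uniformly on $\mathcal U\in\{\mathcal X,\mathcal K_e\}$ for $j$ steps, from any state of $\mathcal U$. If $p_f$ differs from $p_e$ somewhere on $\mathcal U$, then $\mathbb E\sqrt{\ell_f/\ell_e}\le Ce^{-cj}$.*

*(b) Under uniform play on $\mathcal X$, the time needed to certify $e$ at level $\delta$ exceeds $j$ with probability at most $C\delta^{-1/2}e^{-cj}$. Its mean is at most $C\log(1/\delta)$. A given $f\ne e$ is ever certified with probability at most $\delta$.*

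*Proof.* (a) A step at $x$ multiplies $\sqrt{\ell_f/\ell_e}$ by a factor of conditional mean $\sum_y\sqrt{p_e(y\mid x)p_f(y\mid x)}$. This is at most 1, and strictly smaller where the laws differ. By irreducibility, such a pair is played within $|\mathcal S|$ steps with positive probability. The mean after $|\mathcal S|$ steps is thus at most $1-c$ from every state. Now iterate.

(b) By (a) and Markov's inequality, the likelihood conditions hold at all times from $j/2$ on, except with probability $C\delta^{-1/2}e^{-cj}$. A state of $\mathcal K_e$ is visited between $j/2$ and $j$, except with probability $Ce^{-cj}$. This gives the tail bound and hence the mean. The last claim is the maximal inequality for the nonnegative supermartingale $\ell_f/\ell_e$. ∎

Let $m=\lceil D\Lambda\rceil$ for a large constant $D$. We use three routines, each based on fresh data.

- An **identification** plays uniformly on $\mathcal X$ until some mode is certified at level $\varepsilon^3$, and returns that mode. It fails if this does not happen within $m$ steps.
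- A **check** of $e$ plays uniformly on $\mathcal X$ and passes once $e$ is certified at level $\delta\ge\varepsilon^3$. It fails if this does not happen within $m$ steps.
- The **monitor** of $e$ plays uniformly on $\mathcal K_e$ in blocks of $m$ steps. It raises an alarm at once on an observation that is impossible under $e$. It also raises one at the end of any block in which $\ell_f\ge\ell_e$ for some $f\notin\mathcal N_e$.

The following events are *errors*. The conditions on the mode refer to the $m$ steps from the start of the routine or block.

1. The mode is constant and an identification does not return it.
2. The mode is constantly $e$ and a check of $e$ fails.
3. The mode stays in $\mathcal N_e$ and a block of the monitor of $e$ raises an alarm.
4. The mode is constantly $f\notin\mathcal N_e$ and such a block raises no alarm.

For large $D$, each error has probability at most $C\varepsilon^3$, given the mode path and the past. For errors 1 and 2 this is Lemma 3(b). For error 3, the observations have the same law as under $e$, so Lemma 3(a) applies. Error 4 requires $\ell_f<\ell_e$, so its probability is at most

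$$\mathbb E_e\big[(\ell_f/\ell_e)\mathbf 1\{\ell_f<\ell_e\}\big]\le\mathbb E_e\sqrt{\ell_f/\ell_e}.$$

On a horizon $H\le1/\varepsilon$, runs with an error therefore contribute at most $CH^2\varepsilon^3=o(1)$ to the expected loss.

### 11.3 Tracking without Probes

The **tracker** runs identifications until one returns a mode, monitors that mode until an alarm, and then starts again.

**Lemma 4.** *From any initial pair, the expected loss of the tracker in $H\le1/\varepsilon$ steps is at most $C(m+H(\varepsilon H)^\kappa)$. The second term is absent if $\kappa=\infty$.*

*Proof.* Count time 0 as a switch. Two switches lie within $3m$ steps of each other with probability at most $C\varepsilon m(1+\varepsilon H)$. Such paths contribute at most $Cm$. Consider any other path, and a run without errors.

We claim that at every switch after time 0, the tracker is monitoring a mode $e$ that was correct when returned, and that all modes since then lay in $\mathcal N_e$. This holds at the first such switch. A switch within $\mathcal N_e$ causes no alarm. A switch to $f\notin\mathcal N_e$ causes an alarm within $2m$ steps, and $f$ is returned within $m$ more. The claim follows by induction.

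By (2), loss occurs only within $3m$ steps after a switch, or after an improving path for some $(e,\mathcal K_e)$ has been completed. The first kind has mean at most $Cm(1+\varepsilon H)$. The second is impossible if $\kappa=\infty$. Otherwise it needs at least $\kappa$ switches after time 0, which has probability at most $C(\varepsilon H)^\kappa$. ∎

### 11.4 From Plans to Policies

Let $\kappa<\infty$, fix $T\ge2$, and put $n=\lceil Tu\rceil$. Here $O(\cdot)$ and $o(\cdot)$ refer to $\varepsilon\to0$ and may depend on $T$, $N$ and the plans. The constant $C$ does not.

Consider an $n$-step mode path that follows an improving path of length $\kappa$ for $(e,\mathcal K_e)$, with switches at $1\le j_1<\dots<j_\kappa<n$. Its *cell* is the set of scenarios with the same modes and with $\lceil u\theta_i\rceil=j_i$ for all $i$. Every $\omega$ in the cell satisfies $\omega(t/u)=E_t$. The cell has measure $u^{-\kappa}\prod_iL(e_{i-1},e_i)$. Since $(\varepsilon u)^\kappa=1/u$,

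$$(1-o(1))\frac{\nu_e(\text{cell})}u\le\Pr[\text{path}\mid E_0=e]\le\frac{\nu_e(\text{cell})}u.\tag{5}$$

The cells are disjoint and cover all but $O(1/u)$ of the mass of $\nu_e$.

**Lemma 5.** *Put $\delta=T^{-(\kappa+1)}$ and $N=\lceil\delta^{-2}\rceil$. For each $e$, let $\phi_e$ be a plan with $N$ slots whose cost exceeds that of the empty plan by at most 1. Suppose that Assumption 2 holds or that all the plans are empty. Then*

$$\limsup_{\varepsilon\to0}u\,\bar\rho(\varepsilon)\le\frac1T\Big(\sum_e\pi_e\operatorname{cost}_e(\phi_e)+C\log T\Big).$$

*Proof.* We build a policy for $H=Jn$ steps, divided into $J=\lceil\Lambda^2\rceil$ cycles of length $n$. Note that $\varepsilon H$ times any fixed power of $\Lambda$ tends to zero.

**The policy.** Open the first cycle with an identification, and let $e$ be its result. Then monitor $e$, interrupting for the following tasks and discarding any interrupted block.

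- Open every later cycle with a check of $e$ at level $\delta$.
- In every cycle, run $\phi_e$ afresh. Start inspection $(\tau_i,x_i)$ at offset $\lceil u\tau_i\rceil$, or when the previous task ends if that is later. Play uniformly on $\mathcal K_e$ until the state of $x_i$ is reached, then play $x_i$ and record the outcome. The inspection fails if it is not complete within $m$ steps.
- If all $N$ slots of the cycle are used, follow the last inspection with another check.

At the first alarm or failure, hand over to a fresh tracker for the remaining steps. Call this time $\zeta$, with $\zeta=H$ if there is no handover.

Under Assumption 2, $\mathcal K_e$ meets every state. For large $D$, an inspection made while the mode is in $\mathcal N_e$ thus fails with probability at most $C\varepsilon^3$. We count this as an error too.

**Regular paths.** A plan has finitely many possible inspection times. Call a step *critical* if it starts a cycle, or if its offset is $\lceil u\tau\rceil$ for a possible inspection time $\tau<T$ of some plan. There are $O(J)$ critical steps. Each task ends within $m'=(N+2)m$ steps of its critical step, and hence inside its cycle.

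Call a mode path *regular* if its switches are more than $m'$ steps from each other and from every critical step. Irregular paths have probability $O(\varepsilon Jm)$, so they contribute $O(\varepsilon HJm)=o(1)$. Errors also contribute $o(1)$. On a regular path without errors, the initial identification returns $e=E_0$ and costs at most $Cm$. We bound the remaining loss in four parts.

**1. Loss after the handover.** A handover requires a switch or an error, so $\Pr[\zeta<H]=O(\varepsilon H)$. By the strong Markov property and Lemma 4, the expected loss after $\zeta$ is $O(\varepsilon H(m+J^{\kappa+1}))=o(1)$.

**2. Modes outside $\mathcal N_e$.** On a regular path without errors, the first switch out of $\mathcal N_e$ causes a handover within $2m$ steps. These steps contribute $O(\varepsilon Hm)=o(1)$.

**3. Tasks.** On paths with a switch, the tasks contribute $O(\varepsilon HJm)=o(1)$. On the constant path, the inspections of one cycle cost at most the first term of (3) in expectation. By Lemma 3(b), its checks cost at most $C\log T$.

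**4. Monitoring in silent modes.** By (2), this is free until an improving path has been completed. Paths with more than $\kappa$ switches contribute $O(H(\varepsilon H)^{\kappa+1})=o(1)$.

There remain the regular paths with exactly $\kappa$ switches, made along an improving path. That path is a shortest one, so it never returns to $e$. Let $f$ be its last mode and $j$ the time of its last switch. By Lemma 2, the expected loss on $[j,\zeta)$ is at most

$$(g_f-g_e)\,\mathbb E(\zeta-j)^++O(Jm).$$

These paths have total probability $O(\varepsilon H)$. Terms of size $O(Jm)$ are therefore negligible, including all time spent in tasks. Suppose the first switch lies in cycle $i$, and split the delay $(\zeta-j)^+$ between cycles.

*Later cycles.* Monitoring in cycle $i+l$, for $l\ge1$, requires passing $l$ opening checks under constant modes different from $e$. This has probability at most $\delta^l$. Delay accrues in that cycle only if all the switches lie in cycles $i,\dots,i+l$. Such paths have probability at most $C(l+1)^\kappa T^\kappa/u$. Since $\delta\le1/4$, the later cycles contribute at most

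$$C\sum_{l\ge1}n\,\delta^l(l+1)^\kappa T^\kappa/u\le C\delta T^{\kappa+1}=C.$$

*Cycle $i$.* Here only paths with all their switches in cycle $i$ matter. Let $\omega$ be in the cell of such a path, with time measured from the start of the cycle. By regularity, an inspection scheduled for $\tau$ is made under mode $\omega(\tau)$. Until the handover, we can thus couple the inspections with a run of $\phi_e$ under $\omega$.

The delay in this cycle is at most $u(\tau_N-\theta_\kappa)^++m'+1$, unless one of two events occurs.

- We have $\theta_1\le\tau_N<T$ and the check after the last slot passes. This has probability at most $\delta$.
- We have $\tau_N<\theta_1$. This event has the same probability as under the constant mode $e$. Each inspection costs at least $c$, so the probability is at most $\operatorname{cost}_e(\phi_e)/(cN)\le C\delta$.

The expected delay is therefore at most

$$u\,\mathbb E_\omega(\tau_N-\theta_\kappa)^++m'+1+Cn\delta.$$

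Multiply by $g_f-g_e$, average over the cell, and sum using the upper bound in (5). Since $\nu_e$ has mass at most $CT^\kappa$, the result is at most the second term of (3) plus $C$.

**Total.** Summing over cycles, the expected loss from initial mode $e$ is at most

$$J\big(\operatorname{cost}_e(\phi_e)+C\log T\big)+Cm+o(1).$$

Since $m/J\to0$, $n/u\to T$ and $\varepsilon u\to0$, Lemma 1(b) gives the claim. ∎

## 12 Proof of Theorem 1

**Upper bounds.** If $\kappa<\infty$, apply Lemma 5 with $T=2$ and empty plans to get $\bar\rho\le C/u$. If $\kappa=\infty$, Lemmas 4 and 1(b) with $H=\lfloor1/\varepsilon\rfloor$ give $\bar\rho\le C\varepsilon\Lambda$. In all cases $\rho\ge-C\varepsilon$, by Lemma 1(a).

**Lower bound.** Let $\kappa<\infty$. Choose $e$ with $\kappa(e,\mathcal K)\le\kappa$ for every optimal class $\mathcal K$. Run any policy for $n=\lceil u\rceil$ steps from $(s,e)$. We show that its expected loss is at least $c$.

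The constant mode path has probability $1-o(1)$. If on that path the policy plays outside $\mathcal O_e$ with probability at least $1/2$, we are done.

Otherwise $s$ is a state of some optimal class $\mathcal K$. Because $\mathcal K$ is closed, the policy plays only in $\mathcal K$ with probability at least $1/2$. Let $\sigma$ be its first step outside $\mathcal K$, capped at $n$.

Take an improving path for $(e,\mathcal K)$ of length $k\le\kappa$. The mode paths that traverse it within the first $n/2$ steps and then stay constant have total probability at least $c(\varepsilon n)^k\ge c/u$. Under each of them, the history up to $\sigma$ has the same law as under the constant path. Hence $\Pr[\sigma=n]\ge1/2$, and Lemma 2 gives conditional expected loss at least $cn-C$. These paths contribute at least $c$.

Lemma 1(a), with $b_{e'}=0$ for $e'\ne e$, now gives $\rho\ge c/u$.

**Every depth occurs.** Take one state and modes $0,\dots,k$ on a directed cycle. Action $a$ always pays $1/2$. For $1\le i\le k$, action $b_i$ pays 0 outside mode $i$. In mode $i$ it pays $1/2$ if $i<k$, and 1 if $i=k$.

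For $i\ge1$, the action $b_i$ is optimal in mode $i$ and distinguishes it from every other mode. So mode $i$ has no improving path. In mode 0 only $a$ is optimal, every mode is silent, and only mode $k$ has a larger value. Thus $\kappa=k$. ∎

## 13 Proof of Theorem 2

Fix $T\ge2$ and $N$. Run any policy for $n=\lceil Tu\rceil$ steps from $(s,e)$. Under Assumption 2 we have $\mathcal K_e=\mathcal O_e$.

We turn the policy into a randomized plan by simulating it. Whenever it plays in $\mathcal O_e$, generate the observation internally from $p_e$. Whenever it plays $x\notin\mathcal O_e$ at step $t$, inspect $x$ at time $t/u$ and give it the outcome. Stop at the $N$th inspection, and let $\sigma$ be its step. If fewer than $N$ inspections occur, leave the other slots unused and set $\sigma=n$.

Fixing the internal randomness gives a plan as in Definition 3. The randomized plan therefore costs at least $V_e(T,N)$.

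On the constant mode path, the expected loss of the policy is at least the first term of (3).

Next consider a mode path that has a cell, and let $\omega$ be in that cell. All its modes agree with $e$ on $\mathcal O_e$, and $\omega(t/u)=E_t$. The simulation under $\omega$ therefore has exactly the law of the policy under this path, up to $\sigma$. Also

$$(\sigma-j_\kappa)^+\ge u(\tau_N-\theta_\kappa)^+-1.$$

By Lemma 2, the conditional expected loss is at least

$$u\,(g_{e_\kappa}-g_e)\,\mathbb E_\omega(\tau_N-\theta_\kappa)^+-C(N+1).$$

Average over each cell and sum using (5). Scenarios outside the cells contribute $O(1/u)$ to (3). The total expected loss is thus at least $V_e(T,N)-o(1)$, uniformly over policies and initial states.

Put $a(T)=T^{-1}\sum_e\pi_eV_e(T)$. Lemma 1(a), followed by $N\to\infty$, gives $\liminf u\rho\ge a(T)$.

For the other direction, apply Lemma 5 to plans of cost at most $V_e(T,N)+1\le V_e(T)+1$. Altogether, for every $T\ge2$,

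$$a(T)\le\liminf_{\varepsilon\to0}u\rho\le\limsup_{\varepsilon\to0}u\bar\rho\le a(T)+\frac{C\log T}T.$$

Letting $T\to\infty$ shows that $u\rho$, $u\bar\rho$ and $a(T)$ have a common limit, with the stated error bound. By Theorem 1, this limit is positive and finite. ∎

## 14 Proofs of Propositions 1 and 2

**Proposition 1.** Absolute continuity makes the states of $\mathcal O_e$ closed under $p_f$ when pairs in $\mathcal O_e$ are played. So $f$ has flows supported in $\mathcal O_e$. By hypothesis, the minimum of $\sum_xd(x)\Delta_f(x)$ over these flows is some $\beta>0$. Linear programming duality gives a function $w$ with

$$\Delta_f(x)\ge\beta+w(s)-P_fw(x)\qquad(x\in\mathcal O_e).\tag{6}$$

Run any policy for $n=\lceil\varepsilon^{-1/2}\rceil$ steps from mode $e$. Let $\sigma$ be its first step outside $\mathcal O_e$, capped at $n$. If $\Pr[\sigma<n]\ge\varepsilon^{1/4}$ on the constant path, the expected loss is at least $c\varepsilon^{1/4}\ge cn\varepsilon\Lambda$.

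Otherwise, consider a single switch to $f$ at a step $j\le n/2$. The ratios $p_f/p_e$ are bounded on $\mathcal O_e$. For $z=\lfloor c\Lambda\rfloor$ with $c$ small, the likelihood ratio of $z$ such observations is at most $\varepsilon^{-1/8}$. Hence $\Pr[\sigma<j+z]\le\varepsilon^{1/8}$ on this path.

Telescoping (6) as in Lemma 2 gives conditional expected loss at least $\beta z/2-C$. These paths have total probability at least $cn\varepsilon$. In both cases the expected loss is at least $cn\varepsilon\Lambda$, and Lemma 1(a) applies. ∎

**Proposition 2.** Put the modes $0,\dots,k+1$ on a directed cycle with unit rates.

- Action $a$ pays a Bernoulli reward, with mean $1/4$ in mode $k+1$ and mean $1/2$ elsewhere.
- Action $b$ pays 0 in mode 0. In mode $i\ge1$ it pays $\frac12\pm\frac i{2k+4}$ with equal probabilities.

Thus $b$ reveals the mode. The only losses come from $b$ in mode 0 and from $a$ in mode $k+1$. Let $n=\lceil\varepsilon^{-1}\Lambda^{-1/(k+1)}\rceil$. By Lemma 1, it suffices to bound the expected $n$-step loss above by $C$ from every mode, and below by $c$ from mode 0.

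*Upper bound.* Play $b$ until it reveals mode 0, monitor mode 0 until an alarm, and repeat. The first revelation costs $1/2$. Without errors, each later visit to mode $k+1$ causes at most $2m$ costly plays of $a$ and at most one further revelation of mode 0.

Let $Z$ be the number of switches. The number of these later visits is at most $(Z-k)^+\le\binom Z{k+1}$, whose mean is at most $(\varepsilon n)^{k+1}\le C/\Lambda$. The expected loss is thus at most $C$.

*Lower bound.* Start in mode 0 and let $\sigma$ be the first play of $b$. Write $\Pr_0$ for the law on the constant path. If $\Pr_0[\sigma<n]\ge1/2$, we are done.

Otherwise, consider the paths with $k$ switches before $n/3$ and exactly one more, at a step $j\in[n/3,2n/3]$. They are equally likely and have total probability at least $c/\Lambda$. Up to $\sigma$, the law of the history depends on the path only through $j$. Denote it by $\Pr_j$.

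We have $\Pr_j[\sigma\ge j]=\Pr_0[\sigma\ge j]\ge1/2$. With $z=\lfloor\Lambda\rfloor$,

$$\sum_j\Pr\nolimits_j[j\le\sigma<j+z]\le(3/2)^z\sum_j\Pr\nolimits_0[j\le\sigma<j+z]\le z\,\varepsilon^{-1/2}=o(n).$$

On average over $j$, the event $\sigma\ge j+z$ therefore has probability at least $1/3$. It costs at least $z/4$, so the expected loss is at least $c$. ∎

## 15 Proof of Theorem 3

Sections 12 and 13 proved the upper bounds for $\bar\rho$. It remains to construct the policy.

Enumerate all triples $(\mu_i,v_i,z_i)$ in which $\mu_i$ is a policy of finite horizon $n_i$ with rational action probabilities, $v_i\in[0,1]$ is a rational target, and $z_i$ is a positive integer. Arrange that $v_1=0$. Choose a nondecreasing sequence $I(t)\ge1$ that tends to infinity so slowly that $\sum_{i\le I(t)}(z_i+n_i)=o(t)$.

Triple $i$ has an account with initial balance $z_i$. After each run of that triple, its account is credited with the total reward of the run minus $v_in_i$. The triple is discarded if the balance becomes negative. When a run is to start at time $t$, the agent picks a surviving triple with the largest target among the first $I(t)$. Triple 1 always survives.

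Fix a rational policy $\mu$ and a rational target $v<v(\mu)$. The credits of a triple $(\mu,v,z)$ are bounded, and their conditional means are bounded below by a positive constant. By the Azuma–Hoeffding inequality and a union bound over runs, the probability that this triple is ever discarded tends to zero as $z\to\infty$.

Almost surely, some such triple survives forever. From some time on, every run then has target at least $v$. No balance falls below $-n_i$, so the reward in the first $t$ steps is at least $vt-o(t)$.

There are countably many pairs $(\mu,v)$, and $v(\mu)$ is continuous in the action probabilities. The lower limit of the average reward is therefore almost surely at least $\sup_\mu v(\mu)=\bar g-\bar\rho$. ∎

## 16 Proof of Corollary 1

Both assumptions hold, and $\mathcal O_e$ consists of the bands at the best level $l$. An improving path leaves these bands unchanged and raises another band above $l$. This takes at least two moves. Two suffice exactly when $2\le l\le M-1$ and some band is at level $l-1$. Hence $\kappa=2$, and Theorem 2 applies.

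Now let the rewards be noiseless. Fix a mode with best level $l\in\{2,\dots,M-1\}$, and call its bands at level $l-1$ *candidates*. Put

$$\alpha_l=v_l-v_{l-1},\qquad W_l=\lambda_{l-1}\lambda_l(v_{l+1}-v_l).$$

Inspecting a candidate costs $\alpha_l$. An interval of length $y$ between two of its inspections carries the delay cost

$$W_l\int_{0<\theta_1<\theta_2<y}(y-\theta_2)\,d\theta_1d\theta_2=\frac{W_ly^3}6.$$

Define

$$\Gamma_l=\min_{y>0}\Big(\frac{\alpha_l}y+\frac{W_ly^2}6\Big)=\frac32\,\alpha_l^{2/3}(W_l/3)^{1/3}.$$

For the upper bound, inspect each candidate with the minimizing period, and spend all remaining slots as soon as an outcome changes. This costs at most $\Gamma_lT+C$ per candidate.

For the lower bound, take $N$ so large that every plan of cost at most $V_e(T)+1$ leaves a slot unused under the constant mode. Its schedule under that mode is deterministic. Under a scenario, it follows the same schedule until it first inspects the moving band at or after $\theta_1$. Hence $\tau_N$ is at least the time of that inspection, or equals $T$ if there is none.

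For each candidate, the scheduled inspections cut $[0,T]$ into intervals of lengths $y_i$. That candidate contributes at least

$$\sum_i\big(\alpha_l+W_ly_i^3/6\big)-\alpha_l\ge\Gamma_lT-\alpha_l.$$

Thus $V_e(T)/T$ converges to $\Gamma_l$ times the number of candidates. Under $\pi$, a given band is at level $l-1$ while the best level is $l$ with probability $\xi_{l-1}(F_l^{B-1}-F_{l-1}^{B-1})$. Summing over the $B$ bands and over $l$ gives the formula. ∎
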